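# The Optimal Average Sensitivity of Cheeger Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

By Cheeger's inequality, spectral clustering finds a cut of conductance $O(\sqrt\lambda)$ whenever the second eigenvalue of the normalized Laplacian is at most $\lambda$. Peng and Yoshida showed that this cut moves little under random edge deletions if the graph is well clustered. We ask how stable such a cut can be made when both the graph and the algorithm are arbitrary.

We prove that the optimal average sensitivity of finding a cut of conductance $\phi$ is $n^{\Theta(\lambda/\phi^2)}$ per deleted edge, up to factors polynomial in $1/\phi$ and $\log n$. The upper bound comes from a polynomial-time random-walk algorithm and needs no assumption on eigengaps, degrees or connectivity. The lower bound holds for all randomized algorithms, whatever their running time. In particular, Cheeger's guarantee forces polynomial sensitivity, while losing a factor $\sqrt{\log n}$ in conductance makes the dependence on $n$ logarithmic.

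## 1 Introduction

Spectral clustering splits a graph at a threshold of the second eigenvector of its normalized Laplacian. Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues. The usual justification of the method is that the resulting cut has conductance at most $\sqrt{2\nu_2}$ [1, 2].

Observed networks tend to have edges missing, so the cut should also be stable. Peng and Yoshida [14] measured stability by the *$p$-average sensitivity*: the expected volume of the vertices that switch sides when each edge is deleted with probability $p$. Under assumptions on $\nu_3$, the degrees, $p$ and the reliability of the graph, they bounded it by $O(\nu_2\nu_3^{-2}\,\mathrm{vol}(G)+1)$.

That bound says nothing about graphs without an eigengap, which may still have very sparse cuts. It also does not tend to zero with $p$, although the experiments in [14] show nearly linear growth in $p$. This raises the following question.

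*Can some algorithm keep Cheeger's guarantee and have sensitivity about $p\cdot\mathrm{vol}(G)$ on every graph? If not, how much conductance must it give up?*

### 1.1 Our contributions

A *$(\lambda,\phi)$-algorithm* is a randomized algorithm that, whenever $\nu_2(G)\le\lambda$, returns a set of conductance at most $\phi$ with probability at least $2/3$. Let $\beta(n,\lambda,\phi)$ be the infimum of the numbers $\beta$ such that some $(\lambda,\phi)$-algorithm has $p$-average sensitivity at most $\beta\,p\,\mathrm{vol}(G)$, for all $p$ and all graphs with at most $n$ vertices. Thus $\beta$ measures the volume moved per deleted edge.

We first give a polynomial-time algorithm (Theorem 4.1) showing that, for $\lambda\le\phi^2/16$,
$$\beta(n,\lambda,\phi)=O\big(n^{96\lambda/\phi^2}\phi^{-3}\log n\big).$$
An eigengap is not needed, but it improves the exponent. If also $\nu_3\ge\Lambda\ge2\lambda$, the algorithm finds conductance $4\sqrt\lambda$ with the exponent $12\lambda/\Lambda$. For $\Lambda\ge\lambda\log n$, its sensitivity is therefore linear in $p$, with a slope that depends only logarithmically on $n$.

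Our main result is that the power of $n$ is unavoidable (Theorem 5.1). For fixed small $\lambda$ and $\phi$, every $(\lambda,\phi)$-algorithm has $p$-average sensitivity
$$\Omega\Big(\min\{n,1/p\}^{\Omega(\lambda/\phi^2)}\Big)\cdot p\,\mathrm{vol}(G)$$
on some graph with $\nu_2\le\lambda$. Hence no algorithm has sensitivity $O(p)\cdot\mathrm{vol}(G)$ uniformly in $n$. On large graphs, the fraction of the volume that moves can be of order $p^{1-\Omega(\lambda/\phi^2)}$.

Together the bounds give, for all $1/n\le\phi\le10^{-3}$ and $\lambda\le\phi^2/16$ (Theorem 6.1),
$$\log\beta(n,\lambda,\phi)=\Theta\Big(\frac{\lambda}{\phi^2}\log n+\log\frac1\phi\Big)\pm O(\log\log n).$$
For example, if $1/\phi$ is polylogarithmic, then polylogarithmic sensitivity is possible exactly when $\phi=\Omega(\sqrt{\lambda\log n/\log\log n})$.

> A cut that is a factor $t$ worse than Cheeger's bound can be found with average sensitivity about $n^{\Theta(1/t^2)}$, and no algorithm does better.

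### 1.2 Organization

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the algorithm and Section 5 proves the lower bound. Section 6 combines the two, and Section 7 lists what remains open.

## 2 Related Work

The closest work is [14], whose measure of stability we use. It analyzes the classical algorithms on well-clustered graphs. We optimize over all algorithms, and our upper bound is for a different, randomized one.

Varma and Yoshida [17] introduced the average sensitivity of graph algorithms. They obtained bounds of the form $n^{\Theta(1/\mathrm{OPT})}$ for global minimum cut, and used random thresholds to round $s$-$t$ cuts stably. Liu et al. [12] studied $S$-$T$ cuts in the Lipschitz model of Kumabe and Yoshida [10]. These results concern the size of a cut and not its conductance.

Polynomial sensitivity lower bounds for constraint satisfaction and related problems were obtained by Fleming and Yoshida [7] and by Fleming, Hopkins and Yoshida [6]. Yoshida and Zhang [18] used locally testable codes to strengthen such bounds and to treat random perturbations. Yu and Zadik [19] ruled out noise-stable estimators for certain planted problems. Our lower bound uses neither PCPs nor codes, and its exponent is optimal up to a constant factor for every $\lambda/\phi^2$ in the range above. We know of no earlier lower bound of this kind for conductance.

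Several of our tools have earlier sources.

- Cutting at level sets of a random walk is standard in local clustering [15].
- Summing over starting vertices to obtain a trace is an idea of Arora, Barak and Steurer [3].
- Oveis Gharan and Trevisan [13] and Kwok and Lau [11] proved trade-offs of a similar shape between conductance and output size or work.
- Returning the first success in a shared list of trials is correlated sampling, as in [4, 9].
- The lower bound integrates by parts repeatedly along paths, in the spirit of the random-walk representation of spin systems [5]. Each step uses a one-dimensional Stein kernel [16].

## 3 Preliminaries

Input graphs $G=(V,E)$ are simple and unweighted. We write $d_v$ for the degree of $v$, $\mathrm{vol}(S)=\sum_{v\in S}d_v$, and $\partial S$ for the set of edges leaving $S$. Let $\mathrm{mv}(S)=\min\{\mathrm{vol}(S),\mathrm{vol}(\overline S)\}$. The conductance of $S$ is $|\partial S|/\mathrm{mv}(S)$, taken to be infinite if $\mathrm{mv}(S)=0$. From here on, all implied constants are absolute.

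### 3.1 Average Sensitivity

We write $F\sim_pE$ if $F$ contains each edge independently with probability $p$. As in [14], the distance between two bipartitions is
$$d_{\rm vol}(S,S')=2\min\{\mathrm{vol}(S\triangle S'),\ \mathrm{vol}(S\triangle\overline{S'})\},$$
with volumes measured in the original graph $G$. As in [17], we compare random outputs by the earth mover's distance $\mathrm{EMD}$, the least expected value of $d_{\rm vol}$ over all couplings. Define
$$\mathrm{Sens}_p(\mathcal A,G)=\mathbf E_{F\sim_pE}\,\mathrm{EMD}\big(\mathcal A(G),\mathcal A(G-F)\big).$$
As $p\to0$,
$$\mathrm{Sens}_p(\mathcal A,G)/p\ \to\ \sum_{e\in E}\mathrm{EMD}\big(\mathcal A(G),\mathcal A(G-e)\big).\tag{1}$$
Our bounds hold for arbitrarily small $p$, so they also apply to the deletion of one random edge.

### 3.2 Spectral Graph Theory

Isolated vertices are ignored when forming matrices. Let $\|f\|^2=\sum_vd_vf(v)^2$, $\|f\|_1=\sum_vd_v|f(v)|$ and $\mathcal E(f)=\sum_{vw\in E}(f(v)-f(w))^2$.

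The normalized Laplacian $\mathcal L=I-D^{-1}A$ has eigenvalues $0=\nu_1\le\nu_2\le\dots\le2$. It has eigenvectors $\psi_i$ that are orthonormal for $\|\cdot\|$, with $\psi_1$ constant. We have $\mathcal E(\sum_i c_i\psi_i)=\sum_i\nu_ic_i^2$, and hence
$$\nu_2\cdot\min_{t\in\mathbb R}\|f-t\|^2\le\mathcal E(f).\tag{2}$$
The lazy random walk has transition matrix $P=I-\mathcal L/2$.

### 3.3 Tools from Probability

**Theorem 3.1** (Hoeffding [8]). *Let $X$ be a sum of $m$ independent random variables.*

1. *If each lies in an interval of length $L$, then $\Pr[|X-\mathbf EX|\ge t]\le2e^{-2t^2/(mL^2)}$.*
2. *If each lies in $[0,1]$ and $\mathbf EX=\rho m$ with $\rho<a<1$, then $\Pr[X\ge am]\le\big((\frac\rho a)^a(\frac{1-\rho}{1-a})^{1-a}\big)^m$. For $a=0.99$ this is at most $(1.06\,\rho^{0.99})^m$.*

## 4 Spectral Clustering with Random Walks

This section proves the following theorem about the algorithm RSC defined below.

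**Theorem 4.1.** *Let $n\ge2$, $1/n\le\phi\le1$, $0<\lambda\le\phi^2/16$ and $\phi^2/8\le\Lambda\le2$. On every graph $G$ with at most $n$ vertices, RSC runs in time $\mathrm{poly}(n)$ and has the following properties.*

1. *If $\nu_2\le\lambda$ and no eigenvalue lies in the open interval $(\phi^2/8,\Lambda)$, then the output has conductance at most $\phi$ with probability at least $2/3$.*
2. *For all $p\in[0,1]$,*
$$\mathrm{Sens}_p(\mathrm{RSC},G)=O\Big(\frac{n^{12\lambda/\Lambda}\log n}{\Lambda\phi}\Big)\cdot p\,\mathrm{vol}(G).$$

For $\Lambda=\phi^2/8$ the interval is empty, so RSC is a $(\lambda,\phi)$-algorithm. We describe it in Section 4.1 and prove the two parts in Sections 4.2 and 4.3.

### 4.1 The Algorithm

Let $M=\mathrm{vol}(G)$, and put
$$T=\Big\lceil\frac2\Lambda\ln\frac{64|V|}{\phi^2}\Big\rceil,\qquad R=\Big\lceil\frac{128\,e^{2\lambda T}}{\phi}\Big\rceil .$$
Then $T=O(\Lambda^{-1}\log n)$ and $R=O(n^{12\lambda/\Lambda}/\phi)$, and both are polynomial in $n$. For a non-isolated vertex $u$, define
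$$f_u(v)=\frac{P^T(u,v)}{d_v}-\frac1M,$$
with $f_u(v)=0$ if $v$ is isolated. The *gain* of a set is $g(S)=\phi\,\mathrm{mv}(S)-|\partial S|$.

> **Algorithm RSC**
>
> 1. For each ordered pair $(u,w)$ with $uw\in E$, run $R$ independent trials. A trial draws $\tau\in[-1,1]$ and $\xi\in[0,1]$ uniformly and forms $S=\{v:f_u(v)/\tau\ge1\}$. It is *accepted* if $\xi<|\tau|\,g(S)$.
> 2. Return the set of the accepted trial with the smallest $|\tau|$, or $\emptyset$ if there is none.

An accepted set has conductance below $\phi$. We have $|f_u|\le1$, $\sum_vd_vf_u(v)=0$ and $\|f_u\|_1\le2$. Markov's inequality gives
$$\mathrm{vol}(S)\le1/|\tau|.\tag{3}$$
So, given $\tau$, a trial is accepted with probability exactly $|\tau|\max\{g(S),0\}$. The factor $|\tau|$ will cancel the cost $O(1/|\tau|)$ of changing the decision on that trial.

### 4.2 Conductance of the Output

**Lemma 4.2.** *A trial at $u$ is accepted with probability at least $(\phi^2\|f_u\|^2-8\mathcal E(f_u))/(16\phi)$.*

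*Proof.* Write $f=f_u$, and let $S_\tau$ be the set formed with threshold $\tau$. The function $\chi(a)=a|a|$ satisfies
$$(a-b)^2/2\le|\chi(a)-\chi(b)|\le|a-b|(|a|+|b|).$$
Let $m$ be a degree-weighted median of $f$. Since $f$ has mean zero,
$$\int_{-1}^12|\tau|\,\mathrm{mv}(S_\tau)\,d\tau=\sum_vd_v|\chi(f(v))-\chi(m)|\ge\tfrac12\|f-m\|^2\ge\tfrac12\|f\|^2 .$$
By Cauchy–Schwarz,
$$\int_{-1}^12|\tau|\,|\partial S_\tau|\,d\tau=\sum_{vw\in E}|\chi(f(v))-\chi(f(w))|\le\sqrt{2\mathcal E(f)}\,\|f\|\le\frac\phi4\|f\|^2+\frac2\phi\mathcal E(f).$$
The acceptance probability is at least $\frac14\int_{-1}^12|\tau|g(S_\tau)\,d\tau$, and the lemma follows. ∎

*Proof of Theorem 4.1(1).* We have $f_u=\sum_{i\ge2}(1-\nu_i/2)^T\psi_i(u)\psi_i$ and $\sum_ud_u\psi_i(u)^2=1$. By Lemma 4.2, the expected number of accepted trials is at least
$$\frac R{16\phi}\sum_{i\ge2}(\phi^2-8\nu_i)(1-\nu_i/2)^{2T}.$$
Let $b=(1-\lambda/2)^{2T}\ge e^{-2\lambda T}$. The term $i=2$ is at least $\phi^2b/2$. A negative term has $\nu_i\ge\Lambda\ge2\lambda$, so its absolute value is at most
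$$16be^{-(\Lambda-\lambda)T}\le16be^{-\Lambda T/2}\le\frac{\phi^2b}{4|V|}.$$
The expectation is therefore at least $R\phi b/64\ge2$. The trials are independent, so all fail with probability at most $e^{-2}$. ∎

### 4.3 Average Sensitivity of RSC

Primes denote quantities computed in $G'=G-F$. The norm $\|\cdot\|_1$ still uses the degrees of $G$.

**Lemma 4.3.** *For every $F\subseteq E$, we have $\sum_ud'_u\|f_u-f'_u\|_1\le(2T+6)|F|$.*

*Proof.* Couple the two walks so that they agree until the walk on $G$ uses an edge of $F$. Under the starting measure $(d_u)$, each step sends total mass $|F|$ across $F$. Hence
$$\sum_ud_u'\sum_v|P^T(u,v)-P'^T(u,v)|\le2T|F|.$$
If $d_v'>0$, then $d_v|f_u(v)-f_u'(v)|$ exceeds $|P^T(u,v)-P'^T(u,v)|$ by at most
$$P'^T(u,v)\frac{d_v-d_v'}{d_v'}+d_v\Big(\frac1{M'}-\frac1M\Big).$$
If $d'_v=0$, the excess is at most $d_v/M$. Multiply by $d_u'$ and sum over $u$ and $v$. Each of these three excess terms contributes at most $2|F|$. For the first, this uses $\sum_ud_u'P'^T(u,v)=d_v'$. ∎

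**Lemma 4.4.** *For every fixed $S\subseteq V$, we have $\mathbf E_F|g(S)-g'(S)|\le5p\,\mathrm{vol}(S)$.*

*Proof.* Let $a=\mathrm{vol}(S)-\mathrm{vol}'(S)$. Deleting $F$ lowers $|\partial S|$ by at most $a$. If $S$ is the smaller side in $G'$, it also lowers $\mathrm{mv}(S)$ by at most $a$.

Otherwise $\mathrm{vol}(S)\ge M/2-|F|$, and $\mathrm{mv}(S)$ drops by at most $\min\{2|F|,\mathrm{vol}(S)\}$. Treating $|F|\le M/4$ and $|F|>M/4$ separately, this is at most $8|F|\mathrm{vol}(S)/M$.

Thus $|g(S)-g'(S)|\le a+8|F|\mathrm{vol}(S)/M$. Now use $\mathbf Ea=p\,\mathrm{vol}(S)$ and $\mathbf E|F|=pM/2$. ∎

*Proof of Theorem 4.1(2).* Let the two runs share $(\tau,\xi)$ in each trial of a surviving edge. Charge $2/|\tau|$ to every trial that is accepted in exactly one run. In addition, charge $\mathrm{vol}(S\triangle S')$ to every trial of a surviving edge.

We claim that the symmetric difference of the outputs has volume at most $2|F|$ plus the total charge. Consider the trial with the smallest $|\tau|$ that is accepted in at least one run. If both runs accept it, the outputs are its sets $S$ and $S'$. Otherwise, by (3), each output has volume at most $1/|\tau|$ in its own graph, and volumes in the two graphs differ by at most $2|F|$. This proves the claim.

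Now average over $\xi$. A trial of a deleted edge is charged at most $2\mathrm{vol}(S)$. Since $|g'(S)-g'(S')|\le2\mathrm{vol}(S\triangle S')$, a trial of a surviving edge is charged at most
$$\mathrm{vol}(S\triangle S')+2|g(S)-g'(S')|\le5\,\mathrm{vol}(S\triangle S')+2|g(S)-g'(S)|.$$
Averaging over $\tau$ gives $\mathbf E_\tau\mathrm{vol}(S)\le1$ and $\mathbf E_\tau\mathrm{vol}(S\triangle S')=\frac12\|f_u-f_u'\|_1$. The set $S$ does not depend on $F$. By Lemmas 4.3 and 4.4, the expected total charge is at most
$$R\Big(2pM+\frac52(2T+6)\frac{pM}2+10pM\Big)=O(RT)\cdot pM.\qquad∎$$

## 5 Average Sensitivity of Arbitrary Algorithms

This section proves the lower bound.

**Theorem 5.1.** *There are constants $c,C>0$ with the following property. Let $0<\phi\le10^{-3}$, $0<\lambda\le\phi^2$ and $p\in(0,1)$, and suppose that $Q=\min\{n,1/p\}\ge\lambda^{-C}$. For every $(\lambda,\phi)$-algorithm $\mathcal A$, there is a graph $G$ with at most $n$ vertices and $\nu_2(G)\le\lambda$ such that*
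$$\mathrm{Sens}_p(\mathcal A,G)\ge\lambda^C\,Q^{c\lambda/\phi^2}\cdot p\,\mathrm{vol}(G).$$

The idea is as follows. We build a random graph whose vertices carry hidden real labels, with edges joining nearby labels (Section 5.1). Every sparse cut is correlated with the labels (Section 5.2). However, a small shift of one label can be offset by shifting the labels at distance $k$ by at most $\theta^k$ times as much, where $\theta<1$. If we stop at distance $r$, only the outermost edges register the shift, and each does so with strength $\theta^r$. An output that tracks the labels must therefore depend on those edges with total influence about $\theta^{-r}$ (Section 5.3).

Throughout the section, $C_1$ is a large constant and
$$\ell=\Big\lfloor\frac1{300\phi}\Big\rfloor,\quad N=\Big\lfloor\frac n{10\ell}\Big\rfloor,\quad\kappa=\frac{C_1\phi^2}{\lambda},\quad\theta=\frac\kappa{\kappa+1},$$
$$K=\min\{N,1/p\},\quad\delta=N^{-1/4},\quad r=\Big\lfloor\frac{\ln K}{20\ln32}\Big\rfloor.$$
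We choose $C$ after $C_1$. Since $\lambda\le10^{-6}$, we may then assume that $K\ge\sqrt Q$, that $K$ exceeds any required constant, and that $\kappa,\ell\le K^{1/1000}$.

### 5.1 The Random Graph

Let $\omega$ be the probability density on $[-1,1]^2$ proportional to
$$\exp\big(-\kappa(x-y)^2/2-(x^2+y^2)/2\big),$$
and let $\mu$ be its marginal. Define
$$W(x,y)=\frac{\omega(x,y)}{\mu(x)\mu(y)},\qquad\omega_x(y)=W(x,y)\mu(y),\qquad s(x,y)=\partial_x\ln W(x,y).$$
The kernel $W$ is symmetric, and each $\omega_x$ is a probability density. The next lemma is proved in Appendix A.

**Lemma 5.2.**

1. *Uniformly in $x$ and $y$, we have $\mu=\Theta(1)$, $W=O(\sqrt\kappa)$ and $|s|\le2\kappa$. Moreover, $\int s(x,y)\omega_x(y)\,dy=0$ and $\int(x-y)^2\omega_x(y)\,dy=O(1/\kappa)$.*
2. *The kernel $W-1$ is positive semidefinite.*
3. *There are functions $a(x,y)\in[0,\theta]$ and $a_0(x,y)=O(1)$ such that, for every $x$ and every continuously differentiable $H$,*
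$$\int s(x,y)\,\omega_x(y)H(y)\,dy=\int a(x,y)\,\omega_x(y)H'(y)\,dy,$$
$$\int(W(x,y)-1)\,\mu(y)H(y)\,dy=\int a_0(x,y)\,\mu(y)H'(y)\,dy.$$

Draw independent labels $x_1,\dots,x_N$ from $\mu$. Write
$$W_{wv}=W(x_w,x_v),\quad s_{wv}=s(x_w,x_v),\quad Z_w=\sum_{v=1}^NW_{wv},\quad\pi_{wv}=W_{wv}/Z_w.$$
Each $w\in[N]$ is the *tail* of ten *slots*. Given the labels, each slot with tail $w$ independently chooses its *head* to be $v$ with probability $\pi_{wv}$. The slots form a multigraph on $[N]$, possibly with loops.

The graph $G$ replaces each slot by a path of $\ell\ge3$ edges from its tail to its head. The inner vertices of this path are named by the slot and their position on it. Thus $G$ is simple, its vertex set is fixed and has size at most $n$, and $\mathrm{vol}(G)=20N\ell$. Only the last edge of each path depends on the head.

Let $C_0$ be a sufficiently large constant, chosen before $C_1$. Call the labels *regular* if $\min_t\sum_v(x_v-t)^2\ge N/C_0$ and, for every $w$,
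$$|Z_w-N|\le\delta N,\qquad\Big|\sum_vW_{wv}s_{wv}\Big|\le\delta N,\qquad\sum_vW_{wv}(x_w-x_v)^2\le\frac{C_0N}\kappa.$$
All these summands are $O(\kappa^{3/2})$, and those with $v\ne w$ are independent given $x_w$. Apply Lemma 5.2(1) and Theorem 3.1(1) to these sums and to the first two empirical moments of the labels. It follows that the labels are irregular with probability at most $e^{-N^{1/3}}$.

For regular labels and all $v,w$,
$$\pi_{wv}=O\Big(\frac{\sqrt\kappa}N\Big),\quad\sum_w\pi_{wv}\le2,\quad\sum_w\pi_{vw}s_{vw}=O(\delta),\quad\sum_w\pi_{wv}s_{vw}=O(\kappa\delta).\tag{4}$$
The last estimate follows by writing $1/Z_w=(1+O(\delta))/N$.

### 5.2 Sparse Cuts of the Random Graph

**Lemma 5.3.** *With probability at least $1-2e^{-N^{1/3}}$, we have $\nu_2(G)\le\lambda$.*

*Proof.* Fix regular labels, and let $\Delta_e$ be the difference between the labels at the two ends of slot $e$. The sum $\sum_e\Delta_e^2$ has mean at most $20C_0N/\kappa$. By Theorem 3.1(1), it is at most $30C_0N/\kappa$ except with probability $e^{-N^{1/3}}$.

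Extend the labels linearly along the paths to a function $f$ on $G$. Then $\mathcal E(f)=\sum_e\Delta_e^2/\ell$. On the path of a slot $e$ with tail $w$, we have $(f-t)^2\ge\frac12(x_w-t)^2-\Delta_e^2$. Assign to $e$ its $\ell-1$ inner vertices and one unit of the degree of $w$. This gives, for every $t$,
$$\|f-t\|^2\ge\ell\Big(\frac{5N}{C_0}-\sum_e\Delta_e^2\Big)=\Omega(\ell N).$$
By (2), $\nu_2=O(1/(\kappa\ell^2))=O(\lambda/C_1)$. ∎

For $S\subseteq V$ and $u\in[N]$, let $\sigma_u=1$ if $u\in S$ and $\sigma_u=-1$ otherwise.

**Lemma 5.4.** *With probability $1-O(1/N)$, every set $S$ of conductance at most $\phi$ satisfies*
$$\sum_{u,z\in[N]}\sigma_u\sigma_z(W_{uz}-1)=\Omega(\kappa^{-3/2}N^2).$$

*Proof.* Fix regular labels. Let $U\subseteq[N]$ have size $j=\alpha N$, with $0<\alpha\le1/2$. Call $U$ *closed* if at least 99% of the slots with tail in $U$ have their head in $U$. The expected fraction of such slots is $\rho(U)=j^{-1}\sum_{w,v\in U}\pi_{wv}$.

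If $\rho(U)<\sqrt\alpha$, then by Theorem 3.1(2), $U$ is closed with probability at most $(1.06\,\alpha^{0.495})^{10j}\le\alpha^{4j}$. There are at most $(e/\alpha)^j\le\alpha^{-3j}$ sets of size $j$, and $\sum_{1\le j\le N/2}(j/N)^j=O(1/N)$. We may therefore assume that every closed set has $\rho(U)\ge\sqrt\alpha$. Since $\rho(U)=O(\alpha\sqrt\kappa)$ by (4), every closed set also has $\alpha=\Omega(1/\kappa)$.

Now let $S$ have conductance at most $\phi$, and put $U=S\cap[N]$. By passing to the complement, we may assume $|U|\le N/2$. A path that meets $S$ either has its tail in $U$ or contains an edge of $\partial S$. Hence
$$0<\mathrm{vol}(S)\le2\ell\,(10|U|+|\partial S|).$$
Together with $|\partial S|\le\phi\,\mathrm{vol}(S)$ and $\phi\ell\le1/300$, this gives $|\partial S|\le10|U|/149$. So $U$ is nonempty and closed.

It follows that $\sum_{u,z\in U}W_{uz}\ge(1-\delta)\alpha^{3/2}N^2$. The row sums of $(W_{uz}-1)$ are at most $\delta N$ in absolute value. Substituting $\sigma=2\cdot\mathbf 1_U-\mathbf 1$, the sum in the lemma is at least
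$$\big(4(\alpha^{3/2}-\alpha^2)-9\delta\big)N^2\ge(\alpha^{3/2}-9\delta)N^2=\Omega(\kappa^{-3/2}N^2).\qquad∎$$

### 5.3 Average Sensitivity and Correlation with the Labels

**Lemma 5.5.** *Let $u\ne z$ be in $[N]$, and let $\Phi$ be any function from graphs on $V$ to $[-1,1]$. Then, for $F\sim_pE$,*
$$\big|\mathbf E[\Phi(G)(W_{zu}-1)]\big|\le O\Big(\frac{\kappa\theta^r}p\Big)\,\mathbf E|\Phi(G)-\Phi(G-F)|+O(K^{-1/8}).$$

*Proof.* Let $\Gamma_k$ be the set of paths $\gamma=(v_0,e_1,v_1,\dots,e_k,v_k)$ in the multigraph of slots that start at $v_0=u$, have distinct vertices and avoid $z$. Slots may be traversed in either direction. Let $\gamma^-$ be $\gamma$ without its last step, and define
$$A_\gamma=a_0(x_z,x_u)\prod_{i=1}^ka(x_{v_{i-1}},x_{v_i}).$$
Then $|A_\gamma|=O(\theta^k)$. Put $J_0=\mathbf E[\Phi(G)(W_{zu}-1)]$ and, for $k\ge1$,
$$J_k=\mathbf E\Big[\Phi(G)\sum_{\gamma\in\Gamma_k}A_{\gamma^-}\,s_{v_{k-1}v_k}\Big].$$
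We show that $J_0$ is close to $J_r$, and then bound $J_r$.

We estimate error terms for regular labels only. Each error term is a sum of $N^{O(r)}$ summands of size $N^{O(1)}$, so irregular labels add at most $N^{O(r)}e^{-N^{1/3}}\le1/N$. In Step 3, each such summand vanishes unless a specified edge is deleted, so there they add at most $p/N$. We will also use
$$\kappa\,r^2\,32^{2r}(\delta+p)=O(K^{-1/8}).\tag{5}$$

**Step 1: counting paths.** Condition on regular labels. The expected number of slots joining $v$ and $w$ is at most $10(\pi_{vw}+\pi_{wv})$. By (4), this is at most $\delta$, and its sum over $w$ is at most $30$. Distinct slots are independent. We claim that:

- (a) $\mathbf E|\Gamma_k|\le32^k$ and $\mathbf E|\Gamma_k|^2\le32^{2k}$.
- (b) The expected number of pairs $(\gamma,e)$, where $\gamma\in\Gamma_k$ and $e\notin\gamma$ joins $v_k$ to $\{z,v_0,\dots,v_k\}$, is at most $(k+2)\delta\,32^k$.
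- (c) The expected number of ordered pairs of distinct paths in $\Gamma_r$ with the same last slot is at most $r(r+1)\delta\,32^{2r}$.

The first-moment bound and (b) follow by summing one step at a time. For pairs, condition on the presence of the first path $\gamma$. Each step of the second path uses either one of at most two slots of $\gamma$ or a new slot, which gives a factor of at most $2+30$.

In (c), the second path must use a slot outside $\gamma$, and the last such slot leads to a vertex of $\gamma$. There are at most $r$ positions for this step, and it contributes a factor of at most $(r+1)\delta$.

**Step 2: integration by parts.** The joint density of the labels and the heads is
$$\prod_v\mu(x_v)Z_v^{-10}\prod_eW(x_{\mathrm{tail}(e)},x_{\mathrm{head}(e)}).$$
Fix the heads. This fixes $\Phi(G)$ and $\Gamma_k$. Fix also $\gamma\in\Gamma_k$ with last vertex $v$, and all labels other than $y=x_v$.

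As a function of $y$, write the density as $\omega_{x_{v_{k-1}}}(y)H(y)$ if $k\ge1$, and as $\mu(y)H(y)$ if $k=0$. Differentiating gives
$$\frac{H'}H=\sum_{e\notin\gamma,\ e\text{ at }v}s_{v\,w(e)}-10\sum_w(\pi_{vw}+\pi_{wv})s_{vw},\tag{6}$$
where $w(e)$ is the other end of $e$ and loops count twice. The weight $A_{\gamma^-}$ does not depend on $y$. Lemma 5.2(3) therefore yields the exact identity
$$J_k=\mathbf E\Big[\Phi(G)\sum_{\gamma\in\Gamma_k}A_\gamma\frac{H'}H\Big].$$
The terms of the first sum in (6) with $w(e)\notin\{z,v_0,\dots,v_k\}$ give exactly $J_{k+1}$. By (b), its other terms contribute $O(\kappa r\delta\,32^r)$ for $k<r$. By (a) and (4), the second sum contributes $O(\kappa\delta\,32^r)$. Summing over $k<r$ and using (5), we get
$$|J_0-J_r|=O(K^{-1/8}).\tag{7}$$

**Step 3: deleting the last edge.** Generate $F$ with one coin for each slot and each position on its path, independently of the labels and heads. Let $I_e$ indicate that the last edge on the path of slot $e$ is deleted. If $I_e=1$, then $G-F$ does not depend on the head of $e$.

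Consider a potential path $\gamma$ of length $r-1$ with last vertex $v$, and a slot $e\notin\gamma$. Let $\zeta_{\gamma,e}=s_{vw}$ if $e$ joins $v$ to a vertex $w\notin\gamma\cup\{z\}$, and let $\zeta_{\gamma,e}=0$ otherwise. Its expectation given the labels is
$$\bar\zeta_{\gamma,e}=\begin{cases}\sum_{w\notin\gamma\cup\{z\}}\pi_{vw}s_{vw}&\text{if }\mathrm{tail}(e)=v,\\ \pi_{wv}s_{vw}&\text{if }\mathrm{tail}(e)=w\notin\gamma\cup\{z\},\\0&\text{otherwise.}\end{cases}$$
For regular labels, (4) gives
$$\max_{e\notin\gamma}|\bar\zeta_{\gamma,e}|=O(\kappa r\delta),\qquad\sum_{e\notin\gamma}|\bar\zeta_{\gamma,e}|=O(\kappa),\qquad\sum_{e\notin\gamma}\bar\zeta_{\gamma,e}=O(\kappa r\delta).\tag{8}$$
Define
$$Y=\sum_{\gamma\in\Gamma_{r-1}}A_\gamma\sum_{e\notin\gamma}I_e\zeta_{\gamma,e},$$
and define $\bar Y$ in the same way with $\bar\zeta$ in place of $\zeta$. Write $\Phi_0=\Phi(G)$, $\Phi_1=\Phi(G-F)$ and $\Delta=|\Phi_0-\Phi_1|\le2$.

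Since the coins are independent of the labels and heads, $pJ_r=\mathbf E[\Phi_0Y]$. For fixed $\gamma$ and $e\notin\gamma$, the product $\mathbf 1\{\gamma\in\Gamma_{r-1}\}A_\gamma I_e\Phi_1$ does not depend on the head of $e$. Averaging over that head gives $\mathbf E[\Phi_1Y]=\mathbf E[\Phi_1\bar Y]$. Hence
$$pJ_r=\mathbf E[(\Phi_0-\Phi_1)(Y-\bar Y)]+\mathbf E[\Phi_0\bar Y].\tag{9}$$
Averaging first over the coins, (a) and (8) show that the last term is $O(p\kappa r\delta\,32^r)$.

For the other term, let $X$ count the paths in $\Gamma_r$ whose last slot has $I_e=1$, and let
$$\bar X=\kappa^{-1}\sum_{\gamma\in\Gamma_{r-1}}\sum_{e\notin\gamma}I_e|\bar\zeta_{\gamma,e}|.$$
Then $|Y-\bar Y|=O(\kappa\theta^r)(X+\bar X)$. Since $X$ is a nonnegative integer and $\Delta\le2$,
$$\Delta\,(X+\bar X)\le2\Delta+2X(X-1)+\bar X^2.$$
Splitting pairs of paths according to whether their last slots agree, (a) and (c) give
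$$\mathbf E[X(X-1)]\le32^{2r}\big(p^2+p\,r(r+1)\delta\big).$$
Cauchy–Schwarz over $\gamma$, together with (a) and (8), gives
$$\mathbf E\bar X^2=32^{2r}\cdot O(p^2+pr\delta).$$
Substituting into (9) and using (5), we obtain
$$p|J_r|\le O(\kappa\theta^r)\,\mathbf E\Delta+O(pK^{-1/8}).$$
With (7), this proves the lemma. ∎

### 5.4 Proof of Theorem 5.1

For a graph $G'$ on $V$, let $\Phi_{uz}(G')$ be the expectation of $\sigma_u\sigma_z$ over the output of $\mathcal A(G')$.

The algorithm sees the graph but not the labels. By Lemmas 5.3 and 5.4, its output on $G$ satisfies the bound of Lemma 5.4 with probability at least $1/2$. By Lemma 5.2(2), the quadratic form is nonnegative in all other cases. Therefore
$$\sum_{u,z}\mathbf E[\Phi_{uz}(G)(W_{uz}-1)]=\Omega(\kappa^{-3/2}N^2).$$

If two sign vectors differ in $j$ coordinates, then their products $\sigma_u\sigma_z$ differ for $2j(N-j)$ ordered pairs. Also, $\min\{j,N-j\}$ is at most the distance $d_{\rm vol}$ between the two sets. Taking an optimal coupling gives
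$$\sum_{u,z}|\Phi_{uz}(G)-\Phi_{uz}(G-F)|\le4N\cdot\mathrm{EMD}(\mathcal A(G),\mathcal A(G-F)).$$
Now sum Lemma 5.5 over $u\ne z$. The diagonal terms add only $O(\sqrt\kappa N)$, so
$$\Omega(\kappa^{-3/2}N^2)\le O(\kappa\theta^rN/p)\,\mathbf E\,\mathrm{Sens}_p(\mathcal A,G)+O(K^{-1/8}N^2).$$
The last term is negligible because $\kappa\le K^{1/1000}$. Thus
$$\mathbf E\,\mathrm{Sens}_p(\mathcal A,G)=\Omega(\kappa^{-5/2}\theta^{-r}pN).$$

Since $\Pr[F\neq\emptyset]\le p|E|$, we always have $\mathrm{Sens}_p(\mathcal A,G)\le p\,\mathrm{vol}(G)^2$. By Lemma 5.3, graphs with $\nu_2>\lambda$ therefore contribute a negligible part of the expectation. So some graph with $\nu_2\le\lambda$ has
$$\mathrm{Sens}_p(\mathcal A,G)=\Omega(\kappa^{-5/2}\ell^{-1})\cdot\theta^{-r}\cdot p\,\mathrm{vol}(G).$$
The first factor is at least $\lambda^C$, and $\theta^{-r}\ge e^{r/(2\kappa)}\ge Q^{c\lambda/\phi^2}$. ∎

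## 6 The Optimal Average Sensitivity

We now combine the two bounds.

**Theorem 6.1.** *There is a constant $c'>0$ such that the following holds. Let $1/n\le\phi\le10^{-3}$ and $0<\lambda\le\phi^2/16$, and put $B=n^{\lambda/\phi^2}/\phi$. Then*
$$\Omega(B^{c'}/\log n)\le\beta(n,\lambda,\phi)\le O(B^{96}\log n).$$

The dependence on $1/\phi$ comes from a path, as in the lower bound for 2-coloring in [17].

**Lemma 6.2.** *For $1/n\le\phi\le10^{-3}$ and every $\lambda>0$, we have $\beta(n,\lambda,\phi)=\Omega(1/\phi)$.*

*Proof.* Let $G$ be the path on $L=\lfloor1/\phi\rfloor$ vertices, with edges $e_1,\dots,e_{L-1}$. For $2\le i\le L-2$ we have $\nu_2(G-e_i)=0$. A cut of $G-e_i$ that contains an edge has conductance at least $1/(L-2)>\phi$. So a $(\lambda,\phi)$-algorithm $\mathcal A$ returns a component with probability at least $2/3$.

Let $L/8\le i\le L/4$ and $j=i+\lfloor L/4\rfloor$. Under any coupling, the runs on $G-e_i$ and $G-e_j$ both succeed with probability at least $1/3$. Their outputs are then at distance $\Omega(L)$. By the triangle inequality, $\sum_e\mathrm{EMD}(\mathcal A(G),\mathcal A(G-e))=\Omega(L^2)$. Now apply (1). ∎

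Taking $\phi=1/n$ shows why the target conductance is a parameter of the problem. An algorithm that must achieve $\sqrt{2\nu_2(G)}$ on every graph moves volume $\Omega(n)$ per deleted edge on the path.

*Proof of Theorem 6.1.* The upper bound is Theorem 4.1 with $\Lambda=\phi^2/8$.

For the lower bound, put $\varepsilon=\lambda/\phi^2$ and $X=\max\{\beta,1\}\ln n$. By Lemma 6.2, $X=O(\beta\log n)$ and $1/\phi\le X^{O(1)}$. It remains to show that $n^\varepsilon\le X^{O(1)}$.

This is clear if $\varepsilon\le1/\ln n$. Otherwise $1/\lambda\le\phi^{-2}\ln n\le X^{O(1)}$. If $n<\lambda^{-C}$, we are done. If not, Theorem 5.1 with $p=1/n$ gives $n^{c\varepsilon}\le\beta\lambda^{-C}\le X^{O(1)}$. ∎

## 7 Conclusions

We determined the optimal average sensitivity of finding a sparse cut from a bound on $\nu_2$, up to constant factors in the exponent and logarithmic factors. Stability does not require a cluster structure, but on general graphs it must be paid for in conductance.

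Three questions remain open.

1. We did not determine the constant in the exponent of $n$, nor the exact power of $1/\phi$, which lies between 1 and 3.
2. For fixed $\lambda$ and $\phi$, our bounds give relative sensitivity $p^{1-\Theta(\lambda/\phi^2)}$ when $p=n^{-\Theta(1)}$. When $p=n^{-o(1)}$, we have only the lower bound.
3. We do not know whether the exponent $O(\lambda/\Lambda)$ is necessary under a large eigengap.

## A Proof of Lemma 5.2

(1) The integral of the unnormalized density over $y\in[-1,1]$ is $\Theta(\kappa^{-1/2})$, uniformly in $x$. Hence $\mu=\Theta(1)$ and $W(x,y)=\Theta(\sqrt\kappa)\,e^{-\kappa(x-y)^2/2}$. This gives the bounds on $W$ and on the second moment.

As a function of $y$, the density $\omega_x(y)$ is proportional to $\exp(\kappa xy-(\kappa+1)y^2/2)$. Let $m(x)$ be its mean. Then
$$s(x,y)=\partial_x\ln\omega_x(y)=\kappa\,(y-m(x)).$$
So $s$ has mean zero under $\omega_x$, and $|s|\le2\kappa$.

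(2) The kernel $W$ has the form $h(x)h(y)e^{\kappa xy}$. Expanding the exponential gives vectors $w_x$ in a Hilbert space with $W(x,y)=\langle w_x,w_y\rangle$. Let $\bar w=\int w_y\,\mu(y)\,dy$. Then $\langle w_x,\bar w\rangle=\langle\bar w,\bar w\rangle=1$, so $W(x,y)-1=\langle w_x-\bar w,w_y-\bar w\rangle$.

(3) Define $a$ and $a_0$ by
$$a(x,y)\,\omega_x(y)=\int_y^1s(x,t)\,\omega_x(t)\,dt,\qquad a_0(x,y)\,\mu(y)=\int_y^1(\omega_x(t)-\mu(t))\,dt.$$
Both right-hand sides vanish at $y=\pm1$, so integration by parts gives the two identities. We have $|a_0|\le1/\mu=O(1)$. We also have $a\ge0$, because $s(x,\cdot)$ is increasing and has mean zero.

Finally, let $b(y)=(\theta-a(x,y))\,\omega_x(y)$. Since $\omega_x'(y)=-(\kappa+1)(y-\theta x)\,\omega_x(y)$,
$$b'(y)=\kappa\,(\theta x-m(x))\,\omega_x(y),$$
which has constant sign. So $b$ is monotone. Since $b(\pm1)=\theta\,\omega_x(\pm1)>0$, we get $b>0$ on $[-1,1]$, and hence $a\le\theta$. ∎
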